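# Optimal phase-type approximations for time-dependent distributions in Markovian fluid models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erlangization replaces the distribution of a Markovian fluid model at a fixed time by a bilateral phase-type distribution. We determine how accurate *any* such distribution with $N$ phases can be. The phase process is irreducible, the rates are distinct, nonzero and of both signs, and the level starts at zero. We treat the level jointly with a final phase other than the initial one and, when the initial rate is negative, the buffer content and the maximum. Let $d$ be the number of transitions needed to reach the final phase or, in the last two cases, a positive rate. The least uniform error is $N^{-d/2+o(1)}$ if a shortest such path meets a phase whose rate determines an end of the support, and $N^{-d/2-1/4+o(1)}$ otherwise. The extra quarter requires feedback among more than $\sqrt N$ phases. In particular, for $d=1$, the exponent $1/2$ of Erlangization is either optimal or can be raised to exactly $3/4$.

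**Keywords:** Markov modulated fluid, Erlangization, Phase-type approximation, Lower bounds, Feedback

## 1 Introduction

Markovian fluid models have been a standard description of buffers since the work of Anick, Mitra and Sondhi [4]. A finite Markov chain $\varphi$, the *phase process*, selects the rate $c_{\varphi(t)}$ at which a level moves. The random walk, the fluid queue and the maximum are
$$X(t)=\int_0^t c_{\varphi(s)}\,ds,\qquad Z(t)=X(t)-\min_{s\le t}X(s),\qquad M(t)=\max_{s\le t}X(s).$$

To approximate their distributions at a time $\theta$, Dendievel and Latouche [7] follow Asmussen, Avram and Usabel [5] and stop the process at an independent Erlang time $T$ with $L$ stages and mean $\theta$. They observe that $X(T)$ has a bilateral phase-type (BPH) distribution in the sense of Ahn and Ramaswami [1]. Its number of phases is proportional to $L$.

We ask whether the same number of phases could be put to better use. One might choose another phase-type clock, let the clock observe $\varphi$, or alter the rates. All these changes produce BPH distributions, so we look for the best approximation in that whole class. Under the assumptions of Section 2, its uniform error is $N^{-\gamma+o(1)}$, where $\gamma$ is either $d/2$ or $d/2+1/4$. The integer $d$, and the choice between the two values, depend only on the transition graph and on the order and signs of the rates.

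Aldous and Shepp [3] and O'Cinneide [16] show that the Erlang distribution is the least variable phase-type distribution of its order. Their results concern the clock and do not bound the error in the level. Upper bounds are available for particular schemes: Sangüesa [18] treats smooth distribution functions, Horváth et al. [11] use acyclic distributions of Bernstein type, and Nguyen [15] obtains the error $n^{-\alpha/2}$ for $\alpha$-Hölder densities and Erlang mixtures of rate $n$. Mocanu and Commault [14] and Peralta [17] use feedback to represent complex poles exactly. Here feedback improves a rate of approximation by a power of $N$, and we prove a matching lower bound for all representations. We know of no earlier result of this kind.

Our results concern the size of a Markovian representation. The optimal approximations are built from the target density, so they are not a new way of computing it. The lower bounds do not apply to the matrix-exponential horizons of Akar et al. [2].

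Section 2 states the theorems and describes the singularities of the fluid distributions. Section 3 gives the exact order of the Erlangization error. The lower bounds are proved in Section 4 and the approximations are constructed in Section 5. Section 6 contains two examples.

## 2 Fluid models and their approximations

### 2.1 Definitions and results

The generator $A$ of $\varphi$ is irreducible on $\mathcal S=\{1,\dots,m\}$. The rates $c_k$ are distinct and nonzero, and the sets $\mathcal S_+=\{k:c_k>0\}$ and $\mathcal S_-=\{k:c_k<0\}$ are nonempty. We fix $\theta>0$ and $\varphi(0)=i$, and consider three cases.

| Case | $F(x,t)$ | Assumption | Target set $\mathcal J$ | Extreme phases |
|---|---|---|---|---|
| X | $\mathbb P_i[X(t)\le x,\ \varphi(t)=j]$ | $j\ne i$ | $\{j\}$ | those of largest and smallest rate |
| Z | $\mathbb P_i[Z(t)\le x]$ | $i\in\mathcal S_-$ | $\mathcal S_+$ | that of largest rate |
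| M | $\mathbb P_i[M(t)\le x]$ | $i\in\mathcal S_-$ | $\mathcal S_+$ | that of largest rate |

Let $\mu$ be the measure with distribution function $F(\cdot,\theta)$. Let $d\ge1$ be the length of a shortest path from $i$ to $\mathcal J$ in the transition graph of $A$.

Denote by $\mathcal P_N$ the set of functions
$$g(x)=\boldsymbol\alpha e^{Kx}\mathbf v,\qquad x\ge0,\tag{1}$$
where $\boldsymbol\alpha,\mathbf v\ge0$ and $K$ has order at most $N$, nonnegative off-diagonal entries, and eigenvalues with negative real parts. These are the nonnegative multiples of phase-type densities. Indeed, delete the phases where $\mathbf u=-K^{-1}\mathbf v$ vanishes and conjugate by $\operatorname{diag}(\mathbf u)$. With a new vector $\boldsymbol\alpha$, this gives
$$g(x)=\boldsymbol\alpha e^{Qx}\mathbf q,\qquad \mathbf q=-Q\mathbf 1,\qquad \boldsymbol\alpha\mathbf 1=\textstyle\int g,\tag{2}$$
where $Q$ is a nonsingular subgenerator.

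Denote by $\mathcal B_N$ the set of measures made of an atom at $0$, a density $g_+(x)$ for $x>0$ and a density $g_-(-x)$ for $x<0$, where $g_\pm\in\mathcal P_{N_\pm}$ and $N_++N_-\le N$. On each half-line, a BPH density has the form (1), with order at most the number of phases whose rate has that sign ([1, Theorem 4.1]; see also [7, Section 4]). Thus $\mathcal B_N$ consists of the multiples of BPH distributions with at most $N$ phases.

A representation has *short feedback* if each communicating class of its matrices $K$ has at most $\sqrt N$ phases. This includes all acyclic representations.

For a signed measure or density, $\|\cdot\|_*$ is the supremum of the absolute value of the mass of an interval. It lies between the Kolmogorov norm and twice that norm.

**Theorem 2.1.** *In each of the cases X, Z and M, let*
$$\gamma=\begin{cases}d/2&\text{if some shortest path from $i$ to $\mathcal J$ contains an extreme phase,}\\ d/2+1/4&\text{otherwise.}\end{cases}$$

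(a) *As $N\to\infty$, $\ \inf_{\mu'\in\mathcal B_N}\|\mu-\mu'\|_*=N^{-\gamma+o(1)}$.*

(b) *If only representations with short feedback are allowed, or if the error is measured in total variation, the infimum is $N^{-d/2+o(1)}$.*

We deduce this from a theorem on general densities. A function $f$ on $[0,\infty)$ is *admissible* if there are breakpoints $0<x_1<\dots<x_J=b$ such that:

- $f$ vanishes beyond $b$, and is $C^\infty$ up to the endpoints on each piece of $[0,b]$;
- $f$ is bounded below by a positive constant on $[0,b']$ for every $b'<b$;
- the breakpoint $b$ has finite order.

Here the *order* of a breakpoint is the least $r\ge1$ such that $f^{(r-1)}$ jumps there, and is infinite if there is no such $r$.

**Theorem 2.2.** *Let $f$ be admissible. Let $r$ be the order of $b$, and let $d$ be the least order of a breakpoint, $b$ included. Then*
$$\inf_{g\in\mathcal P_N}\|f-g\|_*=N^{-\min(r/2,\ d/2+1/4)+o(1)}.$$
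*With short feedback, or in the $L^1$ norm, the infimum is $N^{-d/2+o(1)}$.*

### 2.2 Singularities of the fluid distributions

Consider the rays $x=c_kt$, for $k\in\mathcal S$ in case X and for $k\in\mathcal S_+$ in cases Z and M. In the last two cases, add the ray $x=0$. These rays cut the half-plane $t>0$ into cones. Let $d_k\ge d$ be the least length of a path from $i$ to $\mathcal J$ that visits $k$, repeated phases being allowed.

**Lemma 2.3.** *On each cone, $F$ agrees with a function that is real-analytic on the whole half-plane $t>0$. Moreover:*

(a) *Across the ray $x=c_kt$ this function changes by $(x-c_kt)^{d_k}U_k(x,t)$, with $U_k$ analytic.*

(b) *The function $U_k$ has no zero on the ray if $k$ is extreme. The same is true for at least one $k$ with $d_k=d$.*

(c) *The density of $\mu$ is bounded away from zero on compact subsets of $(c_{\min}\theta,c_{\max}\theta)$ in case X, and of $[0,c_{\max}\theta)$ in cases Z and M.*

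*Proof.* We use uniformization, as in Sericola [19]. Take $\lambda>\max_k|A_{kk}|$ and $P=I+A/\lambda$. Given the successive phases $w_0=i,w_1,\dots,w_n$ of the uniformized chain on $[0,t]$, the sojourn times are $tD_0,\dots,tD_n$, with $D$ uniform on the simplex. Hence
$$F(x,t)=\sum_{n\ge0}e^{-\lambda t}\frac{(\lambda t)^n}{n!}F_n(x/t).\tag{3}$$
In case X, $F_n$ is a combination of distribution functions $G_a$ of variables $\sum_l a_lD_l$. The *knots* are $a_l=c_{w_l}$, and the weights are the probabilities under $P$ of the paths $w$ ending in $j$.

We claim that the same holds in cases Z and M, with $w_n$ unrestricted and with knots $a_l=c_{w_l}1_{\{l\in\mathcal I\}}$. Here $\mathcal I$ is a random subset of $\{l:w_l\in\mathcal S_+\}$. Its law depends only on $w$, and it is the whole set with positive probability.

To see this for Z, replace the sojourn times by independent standard exponential variables $E_l$. Let each ascending period add a layer of fluid, and drain the most recent layer first. Let $\mathcal I$ be the set of layers that remain. By lack of memory and induction, their contents given $\mathcal I$ are independent and exponential with means $c_{w_l}$. The final content therefore has the law of $\sum_{l\in\mathcal I}c_{w_l}E_l$, with $\mathcal I$ independent of $E$.

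Both variables are homogeneous of degree one in $E=\Gamma D$, where $\Gamma=\sum_l E_l$ is independent of $D$. Dividing their moments by those of $\Gamma$ proves the claim for Z. For M, note that the maximum is the final buffer content when the periods are run in reverse order.

By the Curry–Schoenberg formula [6], $1-G_a(u)$ is the divided difference of $z\mapsto(z-u)_+^n$ at the knots. Thus $G_a$ is a polynomial of degree at most $n$ between knots. At a knot $c$ that differs from exactly $r$ of the $a_l$, this polynomial changes by
$$\operatorname*{Res}_{z=c}\frac{(z-u)^n}{\prod_l(z-a_l)}=\binom nr\frac{(u-c)^r}{\prod_{a_l\ne c}(a_l-c)}+O(|u-c|^{r+1}).\tag{4}$$
Polynomials of degree at most $n$ that are bounded by $1$ on a fixed interval are $O(C^n)$ on each compact subset of $\mathbb C$. So on each cone (3) is an entire function of $(x/t,t)$. Whenever $c_k$ is a knot, at least $d_k$ knots differ from it. This proves (a).

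If $k$ is extreme, all other knots lie on one side of $c_k$. Terms with $r=d_k$ occur, and by (4) they have the same sign. In cases Z and M, this argument also applies to any $k$ with $d_k=d$, since the other $d$ knots of such a term are all zero.

In case X, only shortest paths contribute to $F_d$, and
$$F_d(u)=\sum_k\xi_k(u-c_k)_+^d$$
is not identically zero. Choose $k$ with $\xi_k\ne0$; then $d_k=d$. The terms with $r=d$ at $c_k$ come from shortest paths through $k$ in which $k$ is repeated $l\ge0$ more times. The coefficient of $(x/t-c_k)^d$ in the change of $F$ is therefore
$$\xi_k\sum_{l\ge0}e^{-\lambda t}\frac{(\lambda t)^{d+l}}{(d+l)!}\binom{d+l}{d}P_{kk}^{\,l}\ne0 .$$
This proves (b).

The density of $G_a$ is continuous and positive strictly between its smallest and largest knots. A path through the extreme phases gives (c), except near $0$ in cases Z and M. There, a shortest path to $\mathcal S_+$ contributes the law of $c_{w_d}D_d$, whose density is positive at $0+$. $\square$

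*Proof of Theorem 2.1 from Theorem 2.2.* The atom at $0$ can be matched exactly, and the two half-lines can be given $\lfloor N/2\rfloor$ phases each. The exponent for $\mu$ is thus the smaller of the exponents of its two halves. In cases Z and M there is only one half.

By Lemma 2.3, each half is admissible, all breakpoints have order at least $d$, and some breakpoint has order $d$. The endpoint $c_k\theta$ of an extreme phase $k$ has order $d_k$. If some extreme phase has $d_k=d$, the exponent is $d/2$. Otherwise each endpoint has order at least $d+1$, and the exponent is $d/2+1/4$. Part (b) follows in the same way. $\square$

## 3 Accuracy of the Erlangization method

Erlangization replaces $F(x,\theta)$ by $\mathbb E F(x,T)$. The resulting measure belongs to $\mathcal B_{Lm}$. For X and M this follows from [7, Section 4], after conditioning on the final phase in case X. Case Z reduces to a maximum by time reversal.

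**Proposition 3.1.** *In cases X, Z and M, the error $\sup_x|\mathbb EF(x,T)-F(x,\theta)|$ has exact order $L^{-1/2}$ if $d=1$, and $L^{-1}$ if $d\ge2$.*

*Proof.* By Lemma 2.3(a), $F(x,\cdot)$ is Lipschitz on $[\theta/2,2\theta]$, uniformly in $x$. So is its derivative when $d\ge2$. The upper bounds follow, because $F$ is bounded, $\mathbb ET=\theta$ and $\operatorname{Var}T=\theta^2/L$.

If $d=1$, take $x=c_k\theta$, with $d_k=1$ and $k$ as in Lemma 2.3(b). Then
$$F(x,t)=F(x,\theta)+a(t-\theta)+a'|t-\theta|+O((t-\theta)^2),\qquad a'\ne0,$$
and $\mathbb E|T-\theta|$ has order $L^{-1/2}$.

If $d\ge2$, let $k$ be the phase of largest rate. The second derivative in $t$ of $(x-c_kt)^{d_k}U_k$ is nonzero at $t=\theta$ for $x$ close to, but different from, $c_k\theta$. Hence $\partial_t^2F(x,\theta)\ne0$ for some $x$ off the rays. At that point the error is asymptotic to $\theta^2\partial_t^2F(x,\theta)/(2L)$. $\square$

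Erlangization therefore attains the optimal exponent exactly when $d\le2$ and some shortest path contains an extreme phase.

**Remark 3.2. The atom.** If $j=i$, the level has an atom of mass $e^{A_{ii}\theta}$ at $c_i\theta\ne0$, and BPH approximations cannot converge uniformly. The same happens for Z and M when $i\in\mathcal S_+$. This explains our assumptions on $i$ and $j$.

## 4 Lower bounds

### 4.1 Preliminaries

In this section $g\in\mathcal P_N$ is written as in (2) and has mass less than $1$. Its transform $\hat g(s)=\boldsymbol\alpha(sI-Q)^{-1}\mathbf q$ satisfies $|\hat g(s)|<1$ for $\operatorname{Re}s\ge0$. We need to control it slightly to the left of the imaginary axis.

For $z\notin[0,\infty)$ and $0\le\beta<\pi$,
$$\int_0^\infty\log\frac{|\rho e^{\mathrm i\beta}-z|\,|\rho e^{-\mathrm i\beta}-z|}{|\rho-z|^2}\,\frac{d\rho}{\rho}=2\pi(\beta-|\arg z|)_+-\beta^2.\tag{5}$$
This follows from
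$$\int_0^\infty\log\frac{|\rho-e^{\mathrm ia}|}{\rho+1}\frac{d\rho}\rho=-\tfrac12(\pi-|a|)^2,\qquad |a|\le2\pi,$$
which is obtained from the symmetry $\rho\mapsto1/\rho$ and the power series of the logarithm.

For $0<\kappa<\pi/2$ and a nonsingular matrix $Q$, put
$$\Lambda_\kappa(Q)=\sum_z\left(\tfrac\pi2+\kappa-|\arg z|\right)_+,$$
where $z$ runs over the eigenvalues with multiplicity. The first lemma is an auxiliary bound in the spirit of Dmitriev and Dynkin [8]. It combines Obrechkoff's argument for polynomials with nonnegative coefficients (see [9]) with a majorization of Horn and Steinberg [10].

**Lemma 4.1.** *A nonsingular subgenerator $Q$ of order $n$ satisfies $\Lambda_\kappa(Q)\le n\kappa^2/\pi$.*

*Proof.* Consider matrices $V=H+\mathrm iH'$ with $H,H'$ Hermitian and $H$ positive definite. Define angles $\phi_k\in(-\pi/2,\pi/2)$ by requiring the $\tan\phi_k$ to be the eigenvalues of $H^{-1}H'$. These angles are invariant under congruence.

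The arguments of the eigenvalues of $V$ are majorized by the $\phi_k$. Indeed, their two sums are continuous determinations of $\arg\det V$ on a convex set and agree at $V=I$, so they are equal. Apply this equality to the leading $l\times l$ block of a Schur form whose diagonal has decreasing arguments. By the Courant–Fischer principle, the angles of that block sum to at most the $l$ largest $\phi_k$.

Let $\Delta$ be the diagonal matrix of the positive vector $\mathbf 1^\top(-Q)^{-1}$, and let $W=-\Delta Q$. The off-diagonal entries of $W$ are nonpositive, its row sums are nonnegative, and its column sums equal $1$. So $W+W^\top$ is positive definite. Let $\phi_k$ be the angles of $W$.

The polynomial $\det(W+zW^\top)$ has the $n$ zeros $-e^{2\mathrm i\phi_k}$. By the matrix-forest theorem, a determinant is a polynomial with nonnegative coefficients in the row sums and the negated off-diagonal entries. Our polynomial therefore has nonnegative coefficients, and its modulus at $\rho e^{\pm2\mathrm i\kappa}$ is at most its value at $\rho$. Summing (5) over its zeros, with $\beta=2\kappa$, gives
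$$\sum_k\left(|\phi_k|+\kappa-\tfrac\pi2\right)_+\le n\kappa^2/\pi .$$
Finally, $-Q$ is similar to $\Delta^{-1/2}W\Delta^{-1/2}$, which has the same angles as $W$. The summand is convex in $\phi_k$, so majorization gives the lemma. $\square$

The next proof adapts Cartan's identity from value distribution theory to a sector.

**Lemma 4.2.** *For $0<\kappa<\pi/2$,*
$$\int_0^\infty\log^+\bigl|\hat g(\rho e^{\mathrm i(\pi/2+\kappa)})\bigr|\,\frac{d\rho}\rho\le N\kappa^2 .$$

*Proof.* Put $Q_\zeta=Q+\zeta\mathbf q\boldsymbol\alpha$, so that
$$\det(sI-Q_\zeta)=\det(sI-Q)\,(1-\zeta\hat g(s)).\tag{6}$$
For $|\zeta|=1$, all eigenvalues of $Q_\zeta$ have negative real part.

Join $p$ copies of $Q$ in a ring, with the block $\mathbf q\boldsymbol\alpha$ leading from each copy to the next. This is a nonsingular subgenerator of order at most $pN$. Its spectrum is the union of the spectra of the $Q_\zeta$ with $\zeta^p=1$. Apply Lemma 4.1 and let $p\to\infty$. We find that the mean of $\Lambda_\kappa(Q_\zeta)$ over the unit circle is at most $N\kappa^2/\pi$.

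With $\beta=\pi/2+\kappa$, equations (5) and (6) give
$$\int_0^\infty\log\frac{|1-\zeta\hat g(\rho e^{\mathrm i\beta})|\,|1-\zeta\hat g(\rho e^{-\mathrm i\beta})|}{|1-\zeta\hat g(\rho)|^2}\frac{d\rho}\rho=2\pi\bigl(\Lambda_\kappa(Q_\zeta)-\Lambda_\kappa(Q)\bigr).$$
Average over $\zeta$. Fubini's theorem applies because the logarithm is $O(\rho)$ at $0$ and $O(1/\rho)$ at infinity, uniformly in $\zeta$, and because the mean of $\bigl|\log|1-\zeta w|\bigr|$ is at most $C+\log^+|w|$. By Jensen's formula, the mean of $\log|1-\zeta w|$ is $\log^+|w|$. The left side thus becomes twice the integral in the statement, and the right side is at most $2N\kappa^2$. $\square$

### 4.2 A correcting factor

Put $\kappa_0=\frac14N^{-1/2}$ and $\Sigma=\{s:\pi/2\le|\arg s|\le\pi/2+\kappa_0\}$.

**Lemma 4.3.** *There is an absolute constant $C$ such that the following holds for large $N$.*

(a) *There is a function $B$, analytic on $\operatorname{Re}s<0$ and continuous on its closure, such that $|B|\le1$, $|B|\ge1/C$ on the negative real axis, and $|B\hat g|\le C$ on $\Sigma$.*

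(b) *If the representation of $g$ has short feedback, one may take $B=1$.*

*Proof.* (a) Choose $\kappa\in[2\kappa_0,4\kappa_0]$ such that no eigenvalue of $Q$ has argument $\beta=\pi/2+\kappa$. The function $\ell(\rho)=\log^+|\hat g(\rho e^{\mathrm i\beta})|$ is Lipschitz, with compact support in $(0,\infty)$. Define
$$B(s)=\exp\left(\frac1\pi\int_{\mathbb R}\frac{\ell(|\omega|)}{s-\mathrm i\omega}\,d\omega\right)\prod_{|\arg z|<\beta}\frac{s-z}{s+\bar z},$$
where $z$ runs over eigenvalues of $Q$, with multiplicity. This function is continuous up to the imaginary axis. It satisfies $|B|\le1$ and $|B(\mathrm i\omega)|=e^{-\ell(|\omega|)}$.

At $s=-a<0$, the logarithm of the modulus of the exponential factor is
$$-\frac2\pi\int_0^\infty\frac{a\,\ell(\rho)}{a^2+\rho^2}\,d\rho\ \ge\ -\frac1\pi\int_0^\infty\ell(\rho)\frac{d\rho}\rho\ \ge\ -\frac1\pi,$$
by Lemma 4.2. The product has at most $\Lambda_{2\kappa}(Q)/\kappa\le4N\kappa/\pi$ factors. At $-a$, each has squared modulus at least $(1-\sin\kappa)/(1+\sin\kappa)$. Since $N\kappa^2\le1$, we obtain $|B(-a)|\ge1/C$.

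The function $G=B\hat g$ has no pole in the sector $\pi/2\le\arg s\le\beta$, and tends to zero at infinity. Let $s^*$ be the reflection of $s$ in the bisector of this sector. Then $G(s)\overline{G(s^*)}$ is analytic in the sector. On either boundary ray its modulus is
$$|G(\mathrm i\rho)|\,|G(\rho e^{\mathrm i\beta})|\le e^{-\ell(\rho)}e^{\ell(\rho)}=1.$$
By the maximum principle, $|G|\le1$ on the bisector. A second application gives $|G|\le1$ between the bisector and the imaginary axis. The lower half of $\Sigma$ follows by symmetry.

(b) Fix $s\in\Sigma$ with $\operatorname{Im}s>0$. If $s$, and hence $\bar s$, is an eigenvalue of a nonsingular subgenerator of order $n$, then Lemma 4.1 with $\kappa=2\kappa_0$ gives $n\ge2\pi\sqrt N$.

Consider a phase-type distribution of order $n\le\sqrt N$. Its transform $w$ at $s$ is therefore finite. We claim that $|w|\le e^{Cn/N}$, and may assume $w\ne0$.

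Let $p=\lfloor\sqrt N/n\rfloor$ and $l=\lfloor\sqrt N\rfloor$. Choose $\lambda>0$ such that $\arg(1+s/\lambda)\in(0,2\pi/l]$ and such that $\xi=w^p(1+s/\lambda)^{-l}$ is positive. Suppose $\xi>1$. Put $p$ copies of the distribution in series with $l$ exponential stages of rate $\lambda$, and restart with probability $1/\xi$. By (6), this gives a nonsingular subgenerator of order at most $2\sqrt N$ with eigenvalue $s$, which is impossible. So $\xi\le1$. Since $\operatorname{Re}(1+s/\lambda)\le1$,
$$|w|^p\le|1+s/\lambda|^l\le\cos(2\pi/l)^{-l}=e^{O(N^{-1/2})},$$
and the claim follows.

Now condition the chain in (2) on the sequence of phases through which it enters its communicating classes. The sojourn times in these classes are independent and phase-type. Their orders are at most $\sqrt N$ and sum to at most $N$. Thus $\hat g(s)$ is a mixture of products of modulus at most $e^C$. $\square$

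### 4.3 A test function

**Proposition 4.4.** *The lower bounds in Theorem 2.2 hold.*

*Proof.* Scale $f$ to have mass $1/2$ and put $\varepsilon=\|f-g\|_*$. We may assume $\varepsilon<1/2$, so that $g$ has mass less than $1$. Let $y$ be the largest breakpoint of order $d$. We construct a function that detects the singularity at $y$ and is almost orthogonal to $g$.

Fix $\delta>0$ and an integer $p\ge d+1$ with $\delta p>d(1/2+\delta)$. Constants may depend on $f$, $\delta$ and $p$, but not on $g$ or $N$. Put
$$h=N^{-1/2-\delta},\qquad \Phi(z)=\frac{4(-2z)^p}{(1-z)^{p+2}(1+z)} .$$
The only pole of $\Phi$ in the left half-plane is $-1$, with residue $1$, and $\Phi(z)=O(|z|^{-3})$ at infinity. With $B$ from Lemma 4.3, define
$$\psi_k(x)=\frac{h}{2\pi\mathrm i\,B(-1/h)}\int_{\mathrm i\mathbb R}e^{s(y-x)}B(s)\Phi(hs)(-s)^{-k}\,ds,\qquad -1\le k\le d+1 .$$
Then $\psi_k'=\psi_{k-1}$. Direct estimation and Plancherel's theorem give
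$$\|\psi_k\|_\infty\le Ch^k,\qquad\|\psi_0'\|_2\le Ch^{-1/2}.\tag{7}$$
For $x\le y$ we may close the contour to the left, and obtain
$$\psi_k(x)=h^ke^{(x-y)/h}.\tag{8}$$

First integrate against $g$:
$$\int_0^\infty\psi_0g=\frac{h}{2\pi\mathrm i\,B(-1/h)}\int_{\mathrm i\mathbb R}e^{sy}B(s)\hat g(s)\Phi(hs)\,ds .$$
By Lemma 4.3, the contour may be moved to the rays $|\arg s|=\pi/2+\kappa_0$. On them $|\Phi(z)|\le C|z|^p$, so
$$\Bigl|\int_0^\infty\psi_0g\Bigr|\le Ch^{p+1}\int_0^\infty e^{-\rho y\sin\kappa_0}\rho^p\,d\rho=O(N^{-\delta(p+1)})=o(h^d).\tag{9}$$

Next integrate against $f$, by parts $d+1$ times on each piece. The derivatives of order less than $d-1$ have no jumps. By (8), the boundary terms at $0$ are exponentially small, and so are the terms from jumps of $f^{(d-1)}$ to the left of $y$. There are no such jumps to the right of $y$. The terms involving $\psi_{d+1}$ are $O(h^{d+1})$ by (7). If $a\ne0$ is the jump of $f^{(d-1)}$ at $y$, we are left with
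$$\int_0^\infty\psi_0f=(-1)^da\,h^d+O(h^{d+1}).\tag{10}$$

Hence $|\int\psi_0(f-g)|\ge h^d/C$ for large $N$. Since $\psi_0$ is bounded, this already gives $\|f-g\|_1\ge h^d/C$.

For the uniform error, integrate by parts on $[0,b]$. Beyond $b$ we have $f=0$, $g\ge0$ and $\int_b^\infty g\le\varepsilon$. Therefore
$$h^d\le C\varepsilon\Bigl(1+\int_0^b|\psi_0'|\Bigr).$$
There are three estimates of the last integral.

- In general it is $O(h^{-1/2})$, by (7) and the Cauchy–Schwarz inequality. So $\varepsilon\ge h^{d+1/2}/C$.
- If $r=d$, then $y=b$ and the integral is at most $1$, by (8). So $\varepsilon\ge h^d/C$.
- With short feedback, $B=1$ and $\psi_0'(x)=h^{-1}\phi((x-y)/h)$ for a fixed function $\phi$. This function is integrable, being the inverse transform of a proper rational function with no pole on the imaginary axis. Again $\varepsilon\ge h^d/C$.

Since $\delta$ is arbitrary, the proposition follows. $\square$

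## 5 Approximation with feedback

The construction is motivated by the following count. A detail of width $w$ calls for stages of rate about $w^{-2}$, so a line of stages must have length about $w^{-2}$ to reach it. A cycle of period $qw$ needs only $q/w$ stages, but repeats the detail on every turn. We average cycles with periods $w,2w,\dots,\bar qw$, all of which place a copy at the correct position. A wrong position, $a$ widths away, is hit only when $q$ divides $a$. The unwanted copies are thus reduced by almost the factor $\bar q$, at a cost of about $\bar q^2/w$ phases.

The use of arithmetic to spread an error and reduce its uniform norm goes back to the sparse trigonometric approximations of Ismagilov [12] and Maiorov [13]. Here we must also keep every weight nonnegative.

### 5.1 Preliminaries

Let $\Pi(a)$ be a Poisson variable with mean $a$, and let
$$S_\nu u(x)=\mathbb E\,u(\Pi(\nu x)/\nu)$$
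be the Szász–Mirakjan operator. Termwise integration gives
$$\int_0^xS_\nu u=\frac1\nu\,\mathbb E\sum_{k<\Pi(\nu x)}u(k/\nu),\qquad\int_0^\infty S_\nu u=\frac1\nu\sum_{k\ge0}u(k/\nu).\tag{11}$$
The first formula holds for bounded $u$, and the second when $u$ also has bounded support.

If $u\ge0$ vanishes beyond $b$, then $S_\nu u$ has an acyclic representation (1) of order at most $\nu b+1$. If the sequence $u(k/\nu)$ is nonnegative and has period $q$, then $S_\nu u=\boldsymbol\alpha e^{Kx}\mathbf v$, where $K$ generates a cycle of $q$ phases and $\boldsymbol\alpha,\mathbf v\ge0$. Its product with an element of $\mathcal P_R$ belongs to $\mathcal P_{qR}$, by taking a Kronecker sum.

Throughout this section the integer $n\ge1$ is fixed and the integer $R$ tends to infinity. Constants may depend on $n$ and on the order of a derivative. The next lemma is a version of the usual Neumann-series correction of a positive approximation operator.

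**Lemma 5.1.** *Fix integers $l,p\ge1$ and put $\nu=R^{2l+1}$. Let $u=u_R\in C^\infty[0,\infty)$ vanish beyond $b$ and satisfy $\|u^{(k)}\|_\infty=O(R^{lk})$ for each $k\ge0$. There are a fixed integer $k_0$ and a function $\tilde u$ such that*
$$\|S_\nu\tilde u-u\|_1=O(R^{-p}),\qquad|\tilde u(x)-u(x)|\le\frac CR\max_{k\le k_0}R^{-lk}|u^{(k)}(x)| .$$

*Proof.* The central moment $m_k(x)$ of $\Pi(\nu x)/\nu$ is a polynomial in $x$ with coefficients $O(\nu^{-k/2})$. Put
$$\mathcal Du=\sum_{k=2}^{2p-1}\frac{m_ku^{(k)}}{k!},\qquad [u]_a(x)=\max_{k\le a}R^{-lk}|u^{(k)}(x)| .$$
Since $\nu^{-k/2}R^{lk}\le R^{-1}$ for $k\ge2$, Leibniz's rule gives $[\mathcal Du]_a\le C_aR^{-1}[u]_{a+2p}$. The function $\tilde u=\sum_{a<p}(-\mathcal D)^au$ therefore satisfies the second estimate, and $\|\tilde u^{(2p)}\|_\infty=O(R^{2lp})$. On $[0,b+1]$, Taylor's formula gives
$$S_\nu\tilde u=(1+\mathcal D)\tilde u+O(\nu^{-p}R^{2lp})=u-(-\mathcal D)^pu+O(R^{-p})=u+O(R^{-p}).$$
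Beyond $b+1$ we have $|S_\nu\tilde u(x)|\le C\,\mathbb P[\Pi(\nu x)\le\nu b]$, whose integral is exponentially small. $\square$

### 5.2 Decomposition of the density

Let $f$, $d$ and $r$ be as in Theorem 2.2. Fix a breakpoint $y<b$. Extend the pieces of $f$ on its left and right to smooth functions $f^-$ and $f^+$ near $y$. Define, near $y$,
$$s_y(x)=\begin{cases}1_{\{x>y\}}\displaystyle\int_y^x(f^+-f^-)&\text{if }f^+(y)\ge f^-(y),\\[2mm] 1_{\{x<y\}}\displaystyle\int_y^x(f^--f^+)&\text{otherwise.}\end{cases}$$
The singular part is thus placed on the side where $f$ is higher. Near $y$, the function $f-s_y'$ is smooth and positive, and
$$s_y'\ge-C|x-y|,\qquad|s_y^{(k)}|\le C_k|x-y|^{d-k}.\tag{12}$$

Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\sigma_{y,l}(x)=\sigma(l+1+\log_R|x-y|).$$
This function is $0$ for $|x-y|\le R^{-l-1}$ and $1$ for $|x-y|\ge R^{-l}$. It increases with $l$, and
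$$|\sigma_{y,l}^{(k)}|\le C_k|x-y|^{-k}/\log R,\qquad k\ge1.\tag{13}$$

For $n\le l<2n$, define
$$u_{y,l}=\bigl(s_y(\sigma_{y,l+1}-\sigma_{y,l})\bigr)'.$$
This function is smooth and has integral zero. It is supported on one side of $y$, in the set $R^{-l-2}\le|x-y|\le R^{-l}$. By (12) and (13),
$$u_{y,l}\ge-C/\log R,\qquad\|u_{y,l}^{(k)}\|_\infty=O\bigl(R^{-l(d-1)}R^{(l+2)k}\bigr).\tag{14}$$

The smooth part of $f$ is
$$f_0(x)=\sigma(R^n(b-x))f(x)-\sum_{y<b}\bigl(s_y(1-\sigma_{y,n})\bigr)'(x).$$
Near $y$ it equals $(f-s_y')+(s_y\sigma_{y,n})'$, and the second term is at least $-C/\log R$. So $f_0$ is smooth and $\|f_0^{(k)}\|_\infty=O(R^{(n+1)k})$. On each $[0,b']$ with $b'<b$, it is bounded below by a positive constant for all large $R$. By (12),
$$\|f-f_0\|_1=O(R^{-nd}).\tag{15}$$

The sum of the $u_{y,l}$ over $l$ telescopes. What remains of $f-f_0$ is the part cut off at $b$ and the terms $(s_y(1-\sigma_{y,2n}))'$. Hence
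$$\Bigl\|f-f_0-\sum_{y,l}u_{y,l}\Bigr\|_*=O(R^{-nr}+R^{-2nd}).\tag{16}$$

### 5.3 Synchronized cycles

Choose $0<b_1<b_2<b_3<b$, with $b_1$ beyond all the breakpoints $y<b$. We switch the cycles off by means of the Erlang survival function
$$\chi(x)=\mathbb P[\Pi(Rx/b_1)<R].$$
It is decreasing, belongs to $\mathcal P_R$, and satisfies $\|\chi^{(k)}\|_\infty=O(R^k)$. By Chernoff's bound, $\int_{b_2}^\infty\chi$ is exponentially small in $R$, and so is $1-\chi$ on the supports of the $u_{y,l}$.

**Lemma 5.2.** *For each $y$ and each $n\le l<2n$, there are a number $0\le\eta=O(1/\log R)$ and a function $g_{y,l}$ of the form (1), of order $O(R^{2n+6})$, such that*
$$\|g_{y,l}-\eta\chi-u_{y,l}\|_*=O(R^{1-n(d+1/2)}).$$

*Proof.* Write $u=u_{y,l}$. Apply Lemma 5.1 to $R^{l(d-1)}u$, with $l+2$ in place of $l$ and with $p=2n(d+1)$. Thus $\nu=R^{2l+5}$. We obtain a continuous function $\tilde u$, supported in an interval of length $R^{-l}$, such that
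$$\|S_\nu\tilde u-u\|_1=O(R^{-p}),\qquad\|\tilde u\|_\infty=O(R^{-l(d-1)}).$$
By (14), $\tilde u\ge-\eta$ for some $\eta=O(1/\log R)$. Since $\int u=0$, equation (11) gives
$$\nu^{-1}\sum_k\tilde u(k/\nu)=O(R^{-p}).\tag{17}$$

Extend $\tilde u$ by zero to $\mathbb R$, put $\bar q=\lceil R^{n-l/2}\rceil$, and define
$$U(x)=\frac1{\bar q}\sum_{q=1}^{\bar q}\Bigl(\eta+\sum_{a\in\mathbb Z}\tilde u(x-aqR^{-l})\Bigr),\qquad g_{y,l}=\chi\,S_\nu U .$$
The translates within a bracket do not overlap, so each bracket is nonnegative. The values of the $q$-th bracket at the points $k/\nu$ have period $qR^{l+5}$. Hence $g_{y,l}$ has a representation (1) of order
$$R\sum_{q\le\bar q}qR^{l+5}=O(R^{2n+6}).$$

Let $\tau(a)$ be the number of positive divisors of $|a|$ that are at most $\bar q$. Then
$$U=\eta+\tilde u+e,\qquad e(x)=\sum_{a\ne0}\frac{\tau(a)}{\bar q}\,\tilde u(x-aR^{-l}),$$
and $e$ is bounded uniformly in $R$. The translates that meet $[0,b+1]$ have $|a|=O(R^{2n})$. For these, $\tau(a)=O(R)$, by the classical bound $\tau(a)=O(|a|^\epsilon)$, valid for every $\epsilon>0$.

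Consider a partial sum $\nu^{-1}\sum_{0\le k<k_1}e(k/\nu)$ with $k_1\le\nu(b+1)$. Each translation is a multiple of $1/\nu$. By (17), the complete translates contribute $O(R^{2n-p})=O(R^{-2nd})$ in total. At most two translates are incomplete, and they contribute
$$O(R\,\bar q^{-1}R^{-ld})=O(R^{1-n-l(d-1/2)})=O(R^{1-n(d+1/2)}),$$
because $l\ge n$.

By (11) and a Poisson tail bound, the same estimate holds for $\int_0^xS_\nu e$, uniformly for $x\le b$. Since $\chi$ is monotone and bounded by $1$, integration by parts gives it for $\int_0^x\chi S_\nu e$ as well. Beyond $b$, the integral of $|\chi S_\nu e|$ is exponentially small. Finally, $\|\chi S_\nu\tilde u-u\|_1=O(R^{-p})$. These estimates prove the lemma. $\square$

### 5.4 The smooth part

**Proposition 5.3.** *The upper bounds in Theorem 2.2 hold.*

*Proof.* Let $\bar\eta=O(1/\log R)$ be the sum of the finitely many numbers $\eta$ in Lemma 5.2. We compensate for the excess $\bar\eta\chi$ by approximating
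$$v(x)=f_0(x)-\bar\eta\,\chi(x)\,\sigma\Bigl(\frac{b_3-x}{b_3-b_2}\Bigr)$$
instead of $f_0$. Note that $\|v+\bar\eta\chi-f_0\|_1$ is exponentially small.

Apply Lemma 5.1 to $v$, with $l=n+1$ and $p=nr$, so that $\nu=R^{2n+3}$. We examine the sign of $\tilde v$ for large $R$.

- On $[0,b_3]$, $v$ is bounded below by a positive constant and $\tilde v-v=O(1/R)$. So $\tilde v\ge0$.
- On $[b_3,b-R^{-n}]$, we have $v=f\ge(b-x)^{r-1}/C$ and $|f^{(k)}|\le C_k(b-x)^{r-1-k}$. So $|\tilde v-v|\le Cf/R$, and again $\tilde v\ge0$.
- On $[b-R^{-n},b]$, we have $|v^{(k)}|=O(R^{-n(r-1)+nk})$. So $\tilde v=O(R^{-n(r-1)})$.

By (11), discarding the negative part of $\tilde v$ changes $S_\nu\tilde v$ by $O(R^{-nr})$ in $L^1$. Thus $g_0=S_\nu(\tilde v_+)$ is acyclic, has order $O(R^{2n+3})$, and satisfies
$$\|g_0-v\|_1=O(R^{-nr}).\tag{18}$$

The function $g=g_0+\sum_{y,l}g_{y,l}$ has order $O(R^{2n+6})$. By (16), (18) and Lemma 5.2,
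$$\|f-g\|_*=O\bigl(R^{-nr}+R^{1-n(d+1/2)}\bigr).$$
Given $N$, take $R$ of order $N^{1/(2n+6)}$, small enough that $g\in\mathcal P_N$. The resulting exponent is
$$\frac{\min\{nr,\ n(d+1/2)-1\}}{2n+6}.$$
It tends to $\min(r/2,\ d/2+1/4)$ as $n\to\infty$, which proves the first upper bound.

For the other two, omit the cycles and take $\bar\eta=0$. By (15) and (18), the acyclic function $g_0$ satisfies $\|f-g_0\|_1=O(R^{-nd})$. The exponent $nd/(2n+3)$ tends to $d/2$. $\square$

Propositions 4.4 and 5.3 together prove Theorem 2.2.

## 6 Illustration

The asset model of [7, Section 6] has four phases, with rates $(2,-1,10,-10)$, and starts in phase 2. Phases 3 and 4 form the excited environment. When the splitting probability $p$ of that model lies in $(0,1)$, every other phase can be reached in one transition, so $d=1$. Theorem 2.1 and Proposition 3.1 give the following exponents.

| Distribution | Erlangization | Best with short feedback | Best BPH |
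|---|---|---|---|
| $X(\theta)$, final phase 1 | $1/2$ | $1/2$ | $3/4$ |
| $X(\theta)$, final phase 3 or 4 | $1/2$ | $1/2$ | $1/2$ |
| $Z(\theta)$ or $M(\theta)$ | $1/2$ | $1/2$ | $1/2$ |

Both cases of Theorem 2.1 therefore occur in this one model.

Next, take the queue of [4], fed by $n$ independent identical on-off sources of unit peak rate and drained at a noninteger rate $c\in(0,n)$. Start with an empty buffer and all sources off. Then $d=\lceil c\rceil$. The optimal exponent for $Z(\theta)$ is $d/2+1/4$ if $c<n-1$, and $n/2$ if $c>n-1$.

Already with two sources and $c=1/2$, a uniform error $\varepsilon$ requires $\varepsilon^{-2+o(1)}$ phases with Erlangization or with the best acyclic representation. With unrestricted feedback, $\varepsilon^{-4/3+o(1)}$ phases are necessary and sufficient.

## References

[1] S. Ahn and V. Ramaswami. Bilateral phase type distributions. *Stochastic Models* 21 (2005).

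[2] N. Akar, O. Gursoy, G. Horváth and M. Telek. Transient and first passage time distributions of first- and second-order multi-regime Markov fluid queues via ME-fication. *Methodol. Comput. Appl. Probab.* 23 (2021).

[3] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3 (1987).

[4] D. Anick, D. Mitra and M. M. Sondhi. Stochastic theory of a data-handling system with multiple sources. *Bell System Tech. J.* 61 (1982).

[5] S. Asmussen, F. Avram and M. Usabel. Erlangian approximations for finite-horizon ruin probabilities. *ASTIN Bulletin* 32 (2002).

[6] H. B. Curry and I. J. Schoenberg. On Pólya frequency functions IV. *J. Analyse Math.* 17 (1966).

[7] S. Dendievel and G. Latouche. Approximations for time-dependent distributions in Markovian fluid models. arXiv:1409.4989 (2014).

[8] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10 (1946).

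[9] A. Eremenko and A. Fryntov. Remarks on the Obrechkoff inequality. *Proc. Amer. Math. Soc.* 144 (2016).

[10] A. Horn and R. Steinberg. Eigenvalues of the unitary part of a matrix. *Pacific J. Math.* 9 (1959).

[11] A. Horváth, I. Horváth, M. Paolieri, M. Telek and E. Vicario. Approximation of cumulative distribution functions by Bernstein phase-type distributions. *Performance Evaluation* 168 (2025), 102480.

[12] R. S. Ismagilov. Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials. *Russian Math. Surveys* 29 (1974).

[13] V. E. Maiorov. Trigonometric diameters of the Sobolev classes $W_p^r$ in the space $L_q$. *Math. Notes* 40 (1986).

[14] S. Mocanu and C. Commault. Sparse representations of phase-type distributions. *Stochastic Models* 15 (1999).

[15] H. D. Nguyen. Approximation by mixtures of multivariate Erlang distributions. arXiv:2603.18506.

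[16] C. A. O'Cinneide. Phase-type distributions and majorization. *Ann. Appl. Probab.* 1 (1991).

[17] O. Peralta. Characterization of phase-type distributions by feedback Cox representations. arXiv:2612.42880.

[18] C. Sangüesa. Uniform error bounds for a continuous approximation of non-negative random variables. *Bernoulli* 16 (2010), 561–584.

[19] B. Sericola. Transient analysis of stochastic fluid models. *Performance Evaluation* 32 (1998).
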